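# Expected Regret and Pseudo-Regret Beyond Polytopes: A Sharp Threshold for Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anderson and Leith (2022) proved that expected regret and pseudo-regret differ by $o(1)$ in stochastic online linear optimisation, provided the domain is a polytope and the optimal action is unique. We determine when bandit feedback makes the polytope assumption unnecessary. Suppose an algorithm has pseudo-regret $O(W(T))$ uniformly over bounded i.i.d losses, and pseudo-regret $O(F(T))$ on one instance, where $F(T)=o(\sqrt T)$ and both rates obey mild monotonicity conditions. Suppose the instance has a unique optimiser, a nonzero optimal expected loss, and a loss density bounded below on some ball. If

$$\sum_T\left(\frac{W(T)}{T\log(\sqrt T/F(T))}\right)^2$$

converges, then the two regrets differ by $o(1)$, whatever the compact convex domain. If the series diverges, we construct a planar instance and an algorithm that meet all these conditions, with expected regret above any prescribed $o(\sqrt T)$ function. The first result is a lower bound on the pseudo-regret of bandit algorithms, and it is false with full information.

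**Keywords:** online optimisation, linear bandits, regret, lower bounds

## 1. Introduction

Consider a player who selects actions $x_1,x_2,\ldots$ from a compact convex set $X\subset\mathbb R^d$ and pays $\ell_t\cdot x_t$ on turn $t$. The loss vectors are i.i.d with mean $\bar\ell$. Under bandit feedback the payment is all the player sees. The *expected regret* $\mathbb E[R_T]$ compares the total payment with that of the best action in hindsight. The *pseudo-regret* $\overline R_T$ compares it with that of a minimiser $y^*$ of $\bar\ell\cdot x$. The *gap*

$$G_T=\mathbb E[R_T]-\overline R_T=\mathbb E\Big[\max_{x\in X}\sum_{t=1}^T\ell_t\cdot(y^*-x)\Big]$$

does not depend on the player.

Anderson and Leith (2022) show that $G_T\to0$ when $X$ is a polytope and $y^*$ is unique. On such instances every fast pseudo-regret bound transfers to the expected regret. They also give a curved domain with a unique optimiser and $G_T=\Omega(T^{1/2-\varepsilon})$, and they suggest looking for further domains where their theorem holds.

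A large gap only obstructs the transfer if there is a fast bound to transfer. The player who always selects $y^*$ has such a bound, but is useless on other instances. So we ask the following question. Suppose an algorithm has pseudo-regret $O(W(T))$ in the worst case, and $O(F(T))$ on an instance with a unique optimiser. Must the gap vanish on that instance?

For bandit feedback, nondegenerate instances and monotone rates (Assumptions 3 and 4 below), the answer is yes on all domains if and only if

$$\sum_T\left(\frac{W(T)}{T\log(\sqrt T/F(T))}\right)^2<\infty.\tag{1}$$

Theorem 1 proves sufficiency and Theorem 2 gives the matching example. Here are two special cases.

| Worst-case rate $W$ | Instance rate $F$ | The gap must vanish exactly when |
|---|---|---|
| $\sqrt{T\log T/(\log\log T)^\kappa}$ | $\log T$, or $T^\beta$ with $0\le\beta<1/2$ | $\kappa>1$ |
| $\sqrt T$ | $\sqrt T\exp(-(\log T)^\kappa)$ with $0<\kappa<1$ | $\kappa>1/2$ |

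Thus, on nondegenerate instances with a unique optimiser, a bandit algorithm with worst-case rate $\sqrt T$ has logarithmic expected regret whenever it has logarithmic pseudo-regret. With worst-case rate $\sqrt{T\log T}$, it can have bounded pseudo-regret and expected regret nearly $\sqrt T$.

### 1.1 Previous Bounds Beyond Polytopes

With full information, Huang et al. (2017) and Tsuchiya and Ito (2024) obtain fast rates from curvature of the domain. Mayo (2026) writes the gap as a Jensen gap of the support function and bounds it on $\ell_p$ balls. Yang and Yuan (2026) use the same support-function remainder to describe local minimax risk.

The bandit lower bounds closest to ours assume curvature. Banerjee et al. (2023) show that $\sqrt T$ regret forces the least eigenvalue of the expected design matrix to grow at least like $\sqrt T$, up to logarithms, on locally ellipsoidal action sets. They obtain some polynomial rate when the Hessian at the optimum is positive definite. Cutkosky et al. (2022) prove a trade-off on the ball between worst-case regret and regret to a favoured action. Zhang et al. (2025) prove local minimax bounds on ellipsoids. In the positive direction, Zhao and Tan (2026) study best-of-both-worlds bounds on infinite action sets under a sharpness condition.

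Our lower bound assumes nothing about the boundary. The difficult case is a unique optimiser at which the boundary is flatter than every power, and this case produces the series (1). To our knowledge neither direction of the criterion was known.

## 2. Notation

We write $x(j)$ for coordinates and $\|x\|$ for the Euclidean norm. A *loss distribution* is a probability measure on the closed unit ball. For a possibly randomised algorithm, $\overline R_T(Q)$ is the pseudo-regret when the losses are i.i.d with law $Q$. The *excess* of an action is its expected loss minus the least expected loss. Positive constants $c,C$ may change from line to line, but never depend on the horizon or on $Q$.

**Assumption 1** The set $X\subset\mathbb R^d$ is compact and convex, with diameter $D$.

**Assumption 2** The loss distribution $P$ has mean $\bar\ell$, and $\bar\ell\cdot x$ has exactly one minimiser $y^*$ over $X$.

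**Assumption 3** (a) On some ball, $P$ dominates a positive multiple of Lebesgue measure. (b) Either $\bar\ell\cdot y^*\ne0$ or the affine hull of $X$ misses the origin.

The purpose of Assumption 3 is to make information costly. For example, if $y^*=0$ then playing a tiny multiple of $x$ reveals $\ell_t\cdot x$ almost for free.

**Assumption 4** For all large $T$, the functions $W(T)/\sqrt T$ and $F(T)$ are nondecreasing and at least $1$, and $F(T)/\sqrt T$ is nonincreasing. Also $F(T)/\sqrt T\to0$.

An algorithm *has rates $(W,F)$* if

$$\sup_Q\overline R_T(Q)=O(W(T))\qquad\text{and}\qquad\overline R_T(P)=O(F(T)).$$

The gap $G_T$ always refers to $P$, and the sum in (1) is over large $T$. Define

$$\lambda(T)=\log\frac{\sqrt T}{F(T)},\qquad\eta(T)=\frac{W(T)^2}{T\lambda(T)},\qquad T^+=\big\lceil Te^{\lambda(T)}\big\rceil.$$

For large $T$ the function $\lambda$ is nondecreasing, unbounded and at most $\frac12\log T$. By Lemma 8 in the Appendix, (1) holds exactly when $\eta$ is summable along $T,T^+,(T^+)^+,\ldots$

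Write $\Delta(x)=\bar\ell\cdot(x-y^*)$ for the excess under $P$. Assumption 3(b) provides a vector $a$ and a constant $K>0$ with

$$a\cdot y^*=1,\qquad|a\cdot x-1|\le K\Delta(x)\quad\text{for all }x\in X.\tag{2}$$

In the first case take $a=\bar\ell/(\bar\ell\cdot y^*)$. In the second take $a$ with $a\cdot x=1$ on $X$. In particular $y^*\neq0$.

## 3. Preliminaries

Assumptions 1–3 hold throughout this section. Define

$$\phi(v)=\max_{x\in X}\big(v\cdot(x-y^*)-\Delta(x)\big).$$

This is the excess of $y^*$ when the mean loss is $\bar\ell-v$. The function $\phi$ is convex and $0\le\phi(v)\le D\|v\|$, so it is nondecreasing along rays from the origin. For $L_T=\frac1T\sum_{t\le T}\ell_t$ we have

$$G_T=T\,\mathbb E\,\phi(\bar\ell-L_T).\tag{3}$$

**Lemma 1** Suppose $\phi(su)=o(s^2)$ as $s\downarrow0$ for every unit vector $u\perp y^*$. Then $\phi(v)=o(\|v\|^2)$ and $G_T\to0$. If moreover each $\phi(su)=O(s^q)$ for some $q>2$, then $G_T=O(T^{1-q/2})$.

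**Proof** Let $e_1,\ldots,e_{d-1}$ be an orthonormal basis of $(y^*)^\perp$ and let $e_d=a$. By (2) these vectors form a basis, and $\phi(sa)=0$ for $|s|\le1/K$. For $v=\sum_i v_ie_i$, convexity gives $\phi(v)\le\frac1d\sum_i\phi(dv_ie_i)$. Hence $\phi(v)=o(\|v\|^2)$.

Since $\phi(v)\le D\|v\|$, for each $\varepsilon>0$ there is $C_\varepsilon$ with $\phi(v)\le\varepsilon\|v\|^2+C_\varepsilon\|v\|^4$ for all $v$. Under the second hypothesis we likewise get $\phi(v)\le C\|v\|^q$. Hoeffding's inequality gives $\mathbb E\|L_T-\bar\ell\|^k=O(T^{-k/2})$ for each $k>0$. Both claims now follow from (3). ■

Next we move the mean of $P$ in a way that is hard to detect. Write $Q^x$ for the law of $\ell\cdot x$ when $\ell\sim Q$.

**Lemma 2** There are $A,r>0$ such that for each $\|v\|\le r$ some loss distribution $P_v$ has mean $\bar\ell+v$ and satisfies

$$\mathrm{KL}(P_v^x\,\|\,P^x)\le A\big((v\cdot x)^2+\|v\|^2\Delta(x)\big)\quad\text{for all }x\in X.$$

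**Proof** Let $P$ dominate $\kappa$ times Lebesgue measure on the ball with centre $z$ and radius $2\rho$. Let $\psi$ be a smooth radial probability density supported within distance $\rho$ of the origin. Choose $p>0$ with $p\max\psi\le\kappa$. For $\|v\|\le r=p\rho/2$ put

$$P_v(d\ell)=P(d\ell)+p\big(\psi(\ell-z-v/p)-\psi(\ell-z)\big)d\ell.$$

This is a loss distribution with mean $\bar\ell+v$.

Let $e$ be a unit vector. The marginal of $\psi$ along $e$ is Lipschitz and does not depend on $e$. So $P_v^e-P^e$ has a density bounded by $C|v\cdot e|$ and supported within $3\rho/2$ of $z\cdot e$. On that interval $P^e$ dominates a fixed positive multiple of Lebesgue measure. Bounding relative entropy by $\chi^2$-divergence gives

$$\mathrm{KL}(P_v^x\,\|\,P^x)\le C(v\cdot x)^2/\|x\|^2\quad\text{for }x\ne0.$$

This proves the claim when $\|x\|\ge\|y^*\|/2$. On the rest of $X$ the divergence is at most $C\|v\|^2$, and $\Delta$ is bounded away from zero by compactness and uniqueness. ■

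Write $\Delta_v$ for the excess under $P_v$. The next lemma is a stopped version of the usual change of measure; compare Garivier et al. (2019) and Lattimore and Szepesvári (2020, Chapter 24).

**Lemma 3** Fix a bandit algorithm, a horizon $T$, a budget $b>0$ and $\|v\|\le r$. Let $\sigma$ be the largest $t\in\{0,\ldots,T\}$ with $\sum_{i\le t}\Delta(x_i)\le b$. Put

$$I=A\,\mathbb E_{P_v}\sum_{t\le\sigma}\big((v\cdot x_t)^2+\|v\|^2\Delta(x_t)\big).$$

If $\overline R_T(P)\le be^{-2I-2}$, then some $x\in X$ has $\Delta(x)\le b/T$ and $\Delta_v(x)\le2\overline R_T(P_v)/T$.

**Proof** Record the random seed of the algorithm and the feedback from turns $t\le\sigma$. Whether $t\le\sigma$ is decided before the feedback of turn $t$ arrives. So by the chain rule and Lemma 2, the law of the record under $P_v$ has relative entropy at most $I$ with respect to its law under $P$.

The record determines the event $\{\sigma<T\}$. Let $p_v$ and $p_0$ be its probabilities under $P_v$ and $P$. Data processing gives $p_v\log(1/p_0)\le I+\log2$. Markov's inequality gives $p_0\le e^{-2I-2}$. Hence $p_v\le1/2$.

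When $\sigma=T$, the average action $\bar x\in X$ has $\Delta(\bar x)\le b/T$. Since $\Delta_v$ is affine and nonnegative on $X$,

$$\overline R_T(P_v)=T\,\mathbb E_{P_v}\Delta_v(\bar x)\ge\frac T2\min\{\Delta_v(x):x\in X,\ \Delta(x)\le b/T\}.\qquad■$$

## 4. General Convex Domains

In Lemmas 4 and 5 we suppose Assumptions 1–4 hold and some bandit algorithm has rates $(W,F)$. Multiplying $W$ and $F$ by large constants does not affect (1). So we take $\sup_Q\overline R_T(Q)\le W(T)$ and $\overline R_T(P)\le F(T)$ for large $T$.

Fix a unit vector $u\perp y^*$. We first treat the case where the excess controls $u\cdot x$ through a power.

**Lemma 4** Suppose $|u\cdot x|\le M\Delta(x)^\alpha$ on $X$, where $0<\alpha\le1/2$. Then there are $c,C>0$ such that for large $T$,

$$\phi(s_Tu)\le CW(T)/T\qquad\text{where }s_T=c\,T^{\alpha-1/2}F(T)^{-\alpha}.$$

**Proof** Take $v=-s_Tu$ and $b=e^4F(T)$, so that $b\le T$ for large $T$. Jensen's inequality gives

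$$\sum_{t\le\sigma}\big((u\cdot x_t)^2+\Delta(x_t)\big)\le(M^2+1)\,T(b/T)^{2\alpha}.$$

For small $c$ we therefore have $I\le1$ and $\|v\|\le c\le r$. Let $x$ be the action from Lemma 3. Since $\Delta_v(x)=\Delta(x)-s_Tu\cdot x+\phi(s_Tu)$, we get

$$\phi(s_Tu)\le 2W(T)/T+s_TM(b/T)^\alpha.$$

The last term is $O(T^{-1/2})$, and $W(T)\ge\sqrt T$. ■

On a general domain there may be no such power. To handle this, define the width

$$\omega(T)=\max\{|u\cdot x|:x\in X,\ \Delta(x)\le T^{-1/2}\}.$$

Compactness and uniqueness of $y^*$ imply $\omega(T)\to0$. Call $T$ *wide* if

$$\omega(T)^2\ge T^{-1/2}\qquad\text{and}\qquad(u\cdot x)^2\le\omega(T)^2\big(1+4\sqrt T\Delta(x)\big)\ \text{ for all }x\in X.\tag{4}$$

The key step limits how much the width can shrink after a wide horizon. We choose a perturbation that is nearly invisible at an action realising the width. Under the perturbed losses, information must then be paid for with pseudo-regret. Charging information to regret in this way goes back to Lai and Robbins (1985); see also Lattimore (2015).

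**Lemma 5** There is $C_0$ such that every sufficiently large wide $T$ satisfies

$$\omega(T^+)\ge\big(1-C_0\eta(T)\big)\omega(T).$$

**Proof** Write $\omega,\lambda,W,F$ for the values at $T$. Replacing $u$ by $-u$ if needed, choose $z\in X$ with $u\cdot z=\omega$ and $\Delta(z)\le T^{-1/2}$. Set

$$\delta=\frac{\lambda}{96AW},\qquad s=\frac\delta\omega,\qquad v=\delta a-su,\qquad b=\frac T{\sqrt{T^+}}.$$

Then $\frac12\sqrt Te^{-\lambda/2}\le b\le\sqrt Te^{-\lambda/2}$. From $\omega\le D$ and (4),

$$\|v\|^2\le Cs^2\le C\delta^2\sqrt T\le C\lambda^2/\sqrt T.$$

So for large $T$ we have $\|v\|\le r$ and $\delta K\le1$.

For $x\in X$ we have $v\cdot x=s(\omega-u\cdot x)+\delta(a\cdot x-1)$. By (2) the second term has absolute value at most $\Delta(x)$. Therefore

$$\Delta_v(x)\ge(\bar\ell+v)\cdot(x-z)\ge s(\omega-u\cdot x)-2T^{-1/2}.\tag{5}$$

Now use the identity $(\omega-u\cdot x)^2=2\omega(\omega-u\cdot x)+(u\cdot x)^2-\omega^2$. With (4) and (5) it gives

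$$s^2(\omega-u\cdot x)^2\le2\delta\big(\Delta_v(x)+2T^{-1/2}\big)+4\delta^2\sqrt T\Delta(x).$$

Also $\delta^2(a\cdot x-1)^2\le\delta^2K^2D\Delta(x)$. Combining these bounds,

$$(v\cdot x)^2+\|v\|^2\Delta(x)\le4\delta\big(\Delta_v(x)+2T^{-1/2}\big)+C\delta^2\sqrt T\Delta(x).$$

Sum over $t\le\sigma$ and take expectations under $P_v$ to get

$$I\le4A\delta\big(W+2\sqrt T\big)+C\delta^2\sqrt T\,b\le\lambda/8+C\lambda^2e^{-\lambda/2}.$$

For large $T$ this is at most $\lambda/8+1$, and then $be^{-2I-2}\ge\frac12Fe^{\lambda/4-4}\ge F$.

Lemma 3 now gives $x$ with $\Delta(x)\le(T^+)^{-1/2}$ and $\Delta_v(x)\le2W/T$. The first inequality implies $u\cdot x\le\omega(T^+)$. Hence (5) gives $s(\omega-\omega(T^+))\le4W/T$. Dividing by $s\omega=\delta$ proves the lemma with $C_0=384A$. ■

**Theorem 1** Suppose Assumptions 1–4 and condition (1) hold. If some bandit algorithm has rates $(W,F)$, then

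$$\mathbb E[R_T]-\overline R_T\to0.$$

If $F(T)=T^\beta$ with $0<\beta<1/2$, then $\mathbb E[R_T]-\overline R_T=O(T^{1-1/(2\beta)+\varepsilon})$ for every $\varepsilon>0$.

**Proof** Normalise the rates as above and fix a unit vector $u\perp y^*$. We claim that $(u\cdot x)^2/\Delta(x)$ is bounded on $X\setminus\{y^*\}$. Suppose it is not.

*There are arbitrarily large wide horizons.* Put $\mu(n)=\omega(n)^2\sqrt n$. If $0<\Delta(x)\le1$ and $n=\lfloor\Delta(x)^{-2}\rfloor$, then

$$(u\cdot x)^2\le\omega(n)^2\le\sqrt2\,\mu(n)\Delta(x).$$

If $\Delta(x)>1$, then $(u\cdot x)^2\le D^2\Delta(x)$. So $\mu$ is unbounded, and infinitely many $T$ satisfy $\mu(T)\ge\max\{1,D^2,\mu(1),\ldots,\mu(T-1)\}$. For such $T$ the same two bounds give $(u\cdot x)^2\le\sqrt2\mu(T)\Delta(x)$ whenever $\Delta(x)>T^{-1/2}$. All other $x$ have $(u\cdot x)^2\le\omega(T)^2$. Hence $T$ is wide.

*If $T$ is large and wide and $\omega(T^+)\ge\omega(T)/2$, then $T^+$ is wide.* For large $T$ we have $\sqrt{T^+}\ge16\sqrt T$, which gives the first part of (4). For the second part we need only consider $x$ with $\tau=\sqrt{T^+}\Delta(x)>1$. For these,

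$$(u\cdot x)^2\le4\omega(T^+)^2(1+\tau/4)\le\omega(T^+)^2(1+4\tau).$$

*The width cannot tend to zero.* By (1) and Lemma 8, we can choose a large wide $N_0$ such that the sequence $N_{j+1}=N_j^+$ has $C_0\sum_j\eta(N_j)\le1/2$. By induction, using Lemma 5 and the previous paragraph, every $N_j$ is wide and

$$\omega(N_j)\ge\omega(N_0)\prod_{i<j}\big(1-C_0\eta(N_i)\big)\ge\omega(N_0)/2>0.$$

This contradicts $\omega(T)\to0$ and proves the claim.

We may now apply Lemma 4 with $\alpha=1/2$ and $s_T=c/\sqrt{F(T)}$. Lemma 8 gives $\eta(T)\to0$, so

$$\frac{\phi(s_Tu)}{s_T^2}\le C\frac{W(T)F(T)}T=C\sqrt{\eta(T)\lambda(T)}\,e^{-\lambda(T)}\to0.$$

Recall that $\phi(su)$ is nondecreasing in $s\ge0$. If $F$ is bounded, it follows that $\phi(su)=0$ for small $s$. Otherwise $s_T\to0$ and $s_{T+1}/s_T\to1$ by Assumption 4. In both cases $\phi(su)=o(s^2)$, and Lemma 1 gives $G_T\to0$.

When $F$ is of order $T^\beta$, the step $s_T$ is of order $T^{-\beta/2}$ and $W(T)/T=O(\sqrt{\log T/T})$. So $\phi(su)=O(s^q)$ for every $q<1/\beta$, and Lemma 1 gives the rate. ■

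Stated as a lower bound, the result is as follows.

**Corollary 1** Suppose Assumptions 1–4 and condition (1) hold. Suppose either that $G_T\not\to0$, or that $d\ge2$ and $X$ contains a ball whose boundary passes through $y^*$. Then every bandit algorithm with worst-case pseudo-regret $O(W(T))$ satisfies

$$\limsup_{T\to\infty}\overline R_T(P)/F(T)=\infty.$$

**Proof** Otherwise the proof of Theorem 1 and Lemma 1 give $G_T\to0$ and $\phi(v)=o(\|v\|^2)$. But such a ball, of radius $\rho$, gives $\phi(v)\ge\rho(\|\bar\ell-v\|-\|\bar\ell\|)\ge c\|v\|^2$ for small $v\perp\bar\ell$. ■

The ball exists whenever $X$ is a convex body with $C^2$ boundary, however flat that boundary is at $y^*$.

## 5. Examples

We show that condition (1) cannot be weakened, that bandit feedback is needed, and that the exponent in Theorem 1 is optimal. Throughout this section $P$ is uniform on the disc with centre $\bar\ell=(0,1/2)$ and radius $1/2$. Each domain has unique optimiser $y^*=(0,1)$ and lies in the ball of radius $3$ about the origin. So Assumptions 1–3 hold.

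### 5.1 Convergence of the Series Is Necessary

Uniqueness alone gives $\phi(v)=o(\|v\|)$, because the maximisers defining $\phi(v)$ tend to $y^*$ as $v\to0$. Hence $G_T=o(\sqrt T)$ by (3). When (1) fails, no better bound holds in general.

**Theorem 2** Suppose $W,F$ satisfy Assumption 4 and the series in (1) diverges. Let $h(T)\to\infty$. Then there is a domain $X\subset\mathbb R^2$ satisfying Assumptions 1–3 with $P$, and a bandit algorithm with rates $(W,F)$, such that

$$\mathbb E[R_T]-\overline R_T\ge\sqrt T/h(T)\quad\text{for all large }T.$$

The algorithm does not know the horizon.

The algorithm favours one instance, as Hodges' estimator does (van der Vaart, 1998, Chapter 8). It moves to a safe strategy when a test fails, as in Bubeck and Slivkins (2012).

**Proof** *The domain.* We may assume $h$ is nondecreasing and $1\le h(T)\le\sqrt T$. Take $N_0$ large with $\lambda(N_0)\ge6$. Put $N_{j+1}=N_j^+$ and $\varepsilon_j=N_j^{-1/2}$. Let $\gamma_j=\min\{1,\eta(N_{j-4})\}$ for $j\ge4$, and $\gamma_j=1$ otherwise. Lemma 8 gives $\sum_j\gamma_j=\infty$. Define

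$$\omega_0=1,\qquad\omega_{j+1}=\max\Big\{\frac{\omega_j}{1+\gamma_j},\ \frac1{\sqrt{h(j+1)}}\Big\}.$$

This sequence is nonincreasing. If its limit were positive, the first term would eventually always be the maximum, which contradicts $\sum_j\gamma_j=\infty$. So $\omega_j\to0$.

Let $X$ be the convex hull of $y^*=(0,1)$ and the points $z_j^\pm=(\pm\omega_j,1+\varepsilon_j)$. These points form a compact set, so $X$ is compact. Since $\Delta(z_j^\pm)=\varepsilon_j/2>0$, the optimiser $y^*$ is unique. Comparing with $z_T^\pm$, and using the central limit theorem and $\varepsilon_T\le e^{-3T}$, we get for large $T$

$$G_T\ge\omega_T\,\mathbb E\Big|\sum_{t\le T}\ell_t(1)\Big|-\frac{T\varepsilon_T}2\ge c\sqrt{\frac T{h(T)}}-1\ge\frac{\sqrt T}{h(T)}.$$

*The algorithm.* Use epochs of length $n=1,2,4,\ldots$ and play $y^*$ while $n<N_5$. For a later epoch choose $k\ge5$ with $N_k\le n<N_{k+1}$, and set

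$$\lambda=\lambda(n),\qquad m=\big\lceil n\min\{1,\eta(n)\}\big\rceil,\qquad H=15\sqrt{m\lambda},\qquad z^\pm=z_{k+5}^\pm.$$

Note that $n/\lambda\le m\le n$ and $15\sqrt n\le H\le CW(n)$. Carry out the following steps until the epoch ends.

1. Play $y^*$ for $\lceil\sqrt n\rceil$ turns. If the average feedback is below $3/8$, raise an alarm and skip Step 2.
2. Play up to $m$ pairs $z^+,z^-$. Let $S_i$ be the total feedback from $z^+$ minus that from $z^-$ after $i$ pairs. As soon as $|S_i|\ge H(i/m)^{1/4}$, raise an alarm and go to Step 3.
3. Run the $O(\sqrt n)$ algorithm of Lemma 9 with horizon $n$. Run it on $X$ if there was an alarm, and on $\{z^+,z^-\}$ otherwise.

Excesses are nonnegative, so for upper bounds we may let all three steps run to completion.

*Geometric estimates.* We have $N_{k+5}\ge ne^{4\lambda}$. Lemma 8 gives $\lambda(N_{k-1})\ge\lambda/4$, so $N_{k-1}\le ne^{-\lambda/4}$. Hence

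$$\varepsilon_{k+5}\le e^{-2\lambda}/\sqrt n,\qquad\varepsilon_{k-1}\ge e^{\lambda/8}/\sqrt n.\tag{6}$$

For $k-1\le j\le k+4$ we have $N_{j-4}\le n$ and $\lambda(N_{j-4})\ge\lambda/64$. Thus $\gamma_j\le64m/n$. Also $\omega_j/\omega_{j+1}\le2\le(\varepsilon_j/\varepsilon_{j+1})^{1/4}$ for every $j$, because $\lambda(N_j)\ge6$. It follows that

$$\frac{\omega_j}{\omega_{k+5}}\le\begin{cases}1+Cm/n&\text{if }j\ge k-1,\\ 64(\varepsilon_j/\varepsilon_{k-1})^{1/4}&\text{if }j<k-1.\end{cases}\tag{7}$$

*Pseudo-regret under $P$.* Step 1 raises an alarm with probability at most $e^{-c\sqrt n}\le C/n\le Ce^{-2\lambda}$. In Step 2 the increments of $S_i$ are independent, centred and bounded by $6$. Apply Hoeffding's maximal inequality on each block $m2^{-j-1}<i\le m2^{-j}$. The probability of an alarm is then at most

$$\sum_{j\ge0}2\exp\Big(-\frac{H^22^{(j-1)/2}}{72m}\Big)\le\sum_{j\ge0}2\exp\big(-2\lambda2^{j/2}\big)\le Ce^{-2\lambda}.$$

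By (6) the epoch costs at most $Cn\varepsilon_{k+5}+C\sqrt ne^{-2\lambda}\le CF(n)^2/\sqrt n$. Each epoch that starts by turn $T$ has $n\le T$, so it costs at most $C\min\{\sqrt n,F(T)^2/\sqrt n\}$. Summing over powers of two gives $\overline R_T(P)=O(F(T))$.

*Pseudo-regret under an arbitrary $Q$.* Let $\theta$ be the mean of $Q$. Step 1 costs $O(\sqrt n)$, and so does Step 3 after an alarm. If $\theta(2)<1/4$, then Step 1 raises an alarm except with probability $e^{-c\sqrt n}$, and the epoch costs $O(\sqrt n)$.

So assume $\theta(2)\ge1/4$ and put $\delta=|\theta(1)|\omega_{k+5}$. Let $\Gamma$ be the excess of the better of $z^+,z^-$. The other has excess $\Gamma+2\delta$. We have $\theta\cdot(y^*-z_j^\pm)\le|\theta(1)|\omega_j-\varepsilon_j/4$. Using (7) and the inequality $By^{1/4}-y/4\le B^{4/3}$ for $B,y\ge0$, we obtain

$$\Gamma\le\varepsilon_{k+5}-\delta+\sup_j\big(|\theta(1)|\omega_j-\varepsilon_j/4\big)_+\le\varepsilon_{k+5}+C\delta\frac mn+C\delta^{4/3}\varepsilon_{k-1}^{-1/3}.\tag{8}$$

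Condition on reaching Step 2. Let $\nu$ be the number of pairs played, and put $\rho=\mathbb E[\nu]/m\le1$. We have $|S_\nu|\le H(\nu/m)^{1/4}+6\le2H(\nu/m)^{1/4}$. Wald's identity and Jensen's inequality give $2\delta m\rho=|\mathbb ES_\nu|\le2H\rho^{1/4}$. Hence

$$\rho\delta\le H/m,\qquad\rho\delta^{4/3}\le(H/m)^{4/3}\le\big(15\lambda/\sqrt n\big)^{4/3}.\tag{9}$$

Step 2 costs $m\rho(2\Gamma+2\delta)$ in expectation. It ends without an alarm with probability at most $\rho$, and in that case Step 3 costs at most $n\Gamma+C\sqrt n$. By (6), (8) and (9), the whole epoch costs at most

$$C\sqrt n+2m\rho\delta+3n\rho\Gamma\le C\sqrt n+CH+C\sqrt n\,\lambda^{4/3}e^{-\lambda/24}\le CW(n).$$

Finally $W(n)\le W(T)\sqrt{n/T}$ for large $n\le T$. Summing over epochs gives $\sup_Q\overline R_T(Q)=O(W(T))$. ■

### 5.2 Bandit Feedback Is Necessary

For $p>1$ let $q=p/(p-1)$ and

$$X_p=\{(x,1+y):|x|^p\le y\le1\}.$$

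For large $p$ this is a translate of the domain in Lemma 4 of Anderson and Leith (2022). Here

$$\phi(v)=\max_{0\le y\le1}\Big(|v(1)|y^{1/p}-\big(\tfrac12-v(2)\big)y\Big).$$

For $\|v\|\le1/4$, taking $y=|v(1)|^q$ gives $\phi(v)\ge|v(1)|^q/4$, and Young's inequality gives $\phi(v)\le C\|v\|^q$. The upper bound extends to all $v$ since $\phi(v)\le D\|v\|$. So (3) and the central limit theorem give

$$G_T=\Theta(T^{1-q/2}).\tag{10}$$

**Lemma 6** On each $X_p$ there is a full-information algorithm with rates $(\sqrt T,1)$.

**Proof** On turn $t+1$ play $y^*$ if $L_t\cdot y^*\le\min_xL_t\cdot x+t^{-1/2}$. Otherwise play a minimiser of $L_t\cdot x$. Under any mean $\theta$ the excess is at most $t^{-1/2}+D\|L_t-\theta\|$, which gives the worst-case rate.

Under $P$ the algorithm leaves $y^*$ only if $\phi(\bar\ell-L_t)>t^{-1/2}$. This requires $\|L_t-\bar\ell\|\ge ct^{-1/(2q)}$, which has probability at most $4\exp(-ct^{1/p})$. These probabilities are summable. ■

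The pair $(\sqrt T,1)$ satisfies (1), while the exponent in (10) approaches $1/2$ as $p\to\infty$. So Theorem 1 fails with full information, even for the strongest rates allowed by Assumption 4.

### 5.3 The Exponent Cannot Be Improved

**Lemma 7** Let $0<\beta<1/2$ and $q>1/\beta$. On $X_p$ there is a bandit algorithm with rates $(\sqrt T,T^\beta)$.

**Proof** Use epochs of length $n=1,2,4,\ldots$ Begin each by playing $(1,2)$ and $(-1,2)$ for $\lceil n^\beta\rceil$ turns each, and solve for an estimate $\hat\theta$ of the mean $\theta$. If $\|\hat\theta-\bar\ell\|\le n^{-1/(2q)}$, play $y^*$ for the rest of the epoch. Otherwise run Lemma 9 on $X_p$.

Except with probability $4\exp(-cn^{\beta-1/q})$ we have $\|\hat\theta-\theta\|\le n^{-1/(2q)}$. The exceptional event costs $O(1)$ in expectation. Outside it, $y^*$ is chosen only if its excess $\phi(\bar\ell-\theta)$ is $O(n^{-1/2})$, and it is always chosen if $\theta=\bar\ell$. So the epoch costs $O(\sqrt n)$ in general and $O(n^\beta)$ under $P$. ■

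Letting $q\downarrow1/\beta$ in (10) shows that the exponent $1-1/(2\beta)$ in Theorem 1 is optimal. The boundary of $X_p$ is differentiable at $y^*$, so the hypotheses of that theorem can hold at an optimiser that is not a corner.

## 6. Variants of the Main Theorem

Many bandit algorithms have worst-case bounds with logarithmic factors too large for (1). Their fast rates still transfer when the boundary is no flatter than a power.

**Theorem 3** Suppose Assumptions 1–3 hold and $\|x-y^*\|\le M\Delta(x)^\alpha$ on $X$ for some $M,\alpha>0$. Suppose a bandit algorithm has rates $(\sqrt T\log^kT,\ T^\beta)$, where $k\ge0$ and $0<\beta<1/2$. Then $G_T=O(T^{1-1/(2\beta)+\varepsilon})$ for every $\varepsilon>0$.

**Proof** Fix a unit vector $u\perp y^*$. Since $\Delta$ is bounded, the hypothesis of Lemma 4 holds for some $\alpha\le1/2$. That lemma does not use (1). Apply it to $u$ and $-u$. By the definition of $\phi$,

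$$\omega(T)\le\frac{T^{-1/2}+\max\{\phi(s_Tu),\phi(-s_Tu)\}}{s_T}\le CT^{-\alpha(1-\beta)}\log^kT.$$

Taking $T=\lfloor\Delta(x)^{-2}\rfloor$ for $x$ near $y^*$ shows that $|u\cdot x|=O(\Delta(x)^{\alpha'})$ for every $\alpha'<2(1-\beta)\alpha$. As $2(1-\beta)>1$, finitely many repetitions raise the exponent to $1/2$. Lemma 4 then gives $\phi(su)=O(s^q)$ for every $q<1/\beta$, and Lemma 1 applies. ■

The growth hypothesis holds at every unique optimiser of a compact semialgebraic domain. Indeed, Łojasiewicz's inequality says that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $g$ vanishes wherever $f$ does, then $|g|^N\le C|f|$ for some $N$ (Bochnak et al., 1998, Corollary 2.6.7).

The proofs of Theorems 1 and 3 use the algorithm at one horizon at a time. So they also apply to algorithms that are told $T$. They use the worst-case bound only for the distributions $P_v$, so any adversarial guarantee of order $W$ suffices.

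Both theorems also hold when independent standard Gaussian noise is added to the feedback. In that model Assumption 3(a) can be dropped if the support of $P$ lies in the open unit ball. Take $P_v$ to be the translate of $P$ by $v$. Convexity of relative entropy bounds the divergence of the feedback by $(v\cdot x)^2/2$, and this replaces Lemma 2.

## 7. Summary and Conclusions

For bandit feedback and nondegenerate instances with a unique optimiser, the guarantees of an algorithm can replace the polytope assumption of Anderson and Leith. Among monotone rates, they do so on every compact convex domain exactly when the series (1) converges. When it diverges, the transfer from pseudo-regret to expected regret can fail already on the convex hull of a convergent sequence in the plane.

Our constants depend on the instance, and we have not tracked their dependence on the dimension. The worst-case guarantee in Theorem 2 is over i.i.d losses. We do not know whether requiring the same guarantee against adversarial losses moves the threshold.

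## Appendix

**Lemma 8** Under Assumption 4, every large $N$ satisfies $\lambda(N^+)\le2\lambda(N)$ and

$$\frac{\eta(N)}4\le\sum_{N\le T<N^+}\Big(\frac{W(T)}{T\lambda(T)}\Big)^2\le4\eta(N^+).$$

**Proof** Once $\lambda(N)\ge1$ we have

$$\lambda(N)\le\log\frac{N^+}N\le\sum_{N\le T<N^+}\frac1T\le1+\lambda(N)\le2\lambda(N).$$

Since $F$ is nondecreasing, $\lambda(N^+)\le\lambda(N)+\frac12\log(N^+/N)\le2\lambda(N)$. Each summand is the product of $1/T$, $W(T)^2/T$ and $\lambda(T)^{-2}$. The last two factors are monotone. Bounding them by their values at $N$ and $N^+$ gives both inequalities. ■

Our examples need a fallback algorithm with no logarithmic factor. The following one combines the elimination schedule of Auer and Ortner (2010) with the barycentric spanners of Awerbuch and Kleinberg (2008).

**Lemma 9** Let $Y\subset\mathbb R^2$ be nonempty and compact, with all points of norm at most $3$. For each $n$ there is a bandit algorithm on $Y$ whose pseudo-regret relative to $Y$ over $n$ turns is at most $C\sqrt n$ for every loss distribution. The constant is absolute.

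**Proof** Replace $Y$ by a finite $1/n$-net $Y_1\subset Y$, at total cost at most $1$. Let $J=\lfloor\log_4n\rfloor$ and $r_j=2^{-j}$.

In stage $j\le J$, choose a basis of the span of $Y_j$ from among its elements, with maximal absolute determinant. By Cramer's rule, every element of $Y_j$ has coefficients in $[-1,1]$ in this basis. Play each basis element $m_j=\lceil72r_j^{-2}\log(4nr_j^2)\rceil$ times, and extend the sample means linearly to $Y_j$. Let $Y_{j+1}$ consist of the points whose estimates are within $2r_j$ of the smallest. After stage $J$ play any survivor.

Call stage $j$ successful if all its estimates are accurate to within $r_j$. By Hoeffding's inequality it fails with conditional probability at most $1/(nr_j^2)$. If all earlier stages succeed, then $Y_j$ contains an optimiser of $Y_1$, and all its points have excess at most $12r_j$ relative to $Y_1$. This bound also covers every later action. Splitting according to the first failure, the pseudo-regret is at most

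$$1+\sum_{j\le J}12r_j\big(2m_j+r_j^{-2}\big)+12nr_{J+1}\le C\sqrt n+C\sum_{j\le J}2^j(J-j+2)\le C\sqrt n.\qquad■$$
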